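\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\ii{\mathrm{i}}
\def\fe{f_{\rm ent}}
\def\fs{f_{\rm sos}}
\def\fk{f^{(k)}_{{\rm sos},M}}

\begin{document}
\title{The price of a large ball in global polynomial minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how Lasserre's lower bound of order $k$ for a polynomial $f$ on the ball $\{\sum x_i^{2d}\le M\}$ behaves when $k$ and $M$ grow together. Suppose that the highest degree part of $f$ is positive definite. If $k/M^{1/2d}\to t$, the bound converges to the largest $\lambda$ such that $f-\lambda$ is a sum of squares of entire functions of exponential type $t$. This limit moves continuously from the unconstrained sum of squares bound at $t=0$ to the global minimum at $t=\infty$. For large $M$, the first order at which the bound is exact is either the lowest order, or infinite, or asymptotic to $t_fM^{1/2d}$ with $0<t_f<\infty$. We compare this with known degree bounds, and deduce that for a positive definite form of degree $2\ell$ which is not a sum of squares, the error on the unit ball is asymptotic to a positive constant times $k^{-2\ell}$.
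\end{abstract}

\maketitle

\section{Introduction}

A common way to bound the global minimum $f_*$ of a polynomial $f$ from below is to guess a ball that contains a minimizer, and to work on that ball. For the ball $B_M=\{\x\in\R^n:\sum x_i^{2d}\le M\}$, Ghasemi, Lasserre and Marshall \cite{glm} compare two kinds of bounds:
\begin{itemize}
\item their bound $f_{{\rm gp},M}$, which is the value of one geometric program;
\item the semidefinite bounds $\fk$ of \cite{las}, which increase with the order $k$ to the minimum $f_{*,M}$ of $f$ on $B_M$.
\end{itemize}
The safe guess is a large $M$, but it has a price. It is shown in \cite{glm} that $f_{{\rm gp},M}$ falls back to the unconstrained geometric programming bound as $M\to\infty$. With the semidefinite bounds one can compensate by raising the order. How fast must $k$ grow with $M$, and what does the hierarchy compute when both grow?

The quantitative theory of the hierarchy is mainly concerned with a fixed feasible set. Sharp worst-case convergence rates were recently announced by Taveira Blomenhofer et al.\ \cite{opt} and obtained by Zhao and Gan \cite{zg}. Convergence is finite when the minimizers are nondegenerate \cite{sch03,mar09,nie}, and the order at which this happens is bounded in \cite{ks,huang}. Applied to $B_M$ by rescaling, these results give estimates that deteriorate with the degree of $f$, and they do not identify a limit (see \S\ref{compare}).

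{\bf Contribution.} We show that the relevant parameter is the order divided by the radius, whatever the degree of $f$. When this ratio is held fixed, the hierarchy converges to a new bound on $\R^n$, defined by sums of squares of entire functions. We also obtain the asymptotics of the first exact order, including the leading constant. In particular, let $f$ have positive definite highest degree part and nondegenerate minimizers. Then either the ball was not needed at all, or doubling a large radius asymptotically doubles the order required to reach $f_*$.

\section{Main results}

\subsection*{Notation and definitions}
Fix $d\ge1$. Write $\|\x\|=(\sum x_i^{2d})^{1/2d}$ for $\x\in\R^n$, and write $|\cdot|$ for Euclidean and $\ell^2$ norms. Throughout, $R=M^{1/2d}$ is the radius of $B_M$, and $g_R=1-\sum(x_i/R)^{2d}$. Let $\Sigma$ be the cone of sums of squares in $\R[\x]$. For real $m\ge0$ put
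\[Q_m(R):=\{\sigma+\tau g_R:\ \sigma,\tau\in\Sigma,\ \deg\sigma\le 2m,\ \deg(\tau g_R)\le 2m\}.\]
Then $Q_m(R)Q_{m'}(R)\subset Q_{m+m'}(R)$. These cones are closed, and so is the part of $\Sigma$ of any bounded degree \cite[\S4.1]{marbook}. With $\sup\emptyset=-\infty$, let
\[\fs:=\sup\{\lambda:f-\lambda\in\Sigma\},\qquad \fk:=\sup\{\lambda:f-\lambda\in Q_{k+d}(R)\}.\]
We consider integers $k\ge k_0$, where $k_0$ is the least $k\ge0$ with $2k+2d\ge\deg f$. In \cite{glm} one has $\deg f\le2d$, so $k_0=0$. We do not need this restriction, and the choice $d=1$ covers the Euclidean ball.

We call a nonconstant polynomial \emph{elliptic} if its highest degree part is positive definite. Our starting point is the following result, in which $f_{\rm gp}\le\fs$ is the unconstrained geometric programming bound.

\begin{proposition}[{\cite[Propositions 3.1 and 3.2]{glm}}]\label{old}
If $\deg f\le 2d$, then $f_{{\rm gp},M}\le f^{(0)}_{{\rm sos},M}$, and $f_{{\rm gp},M}$ decreases to $f_{\rm gp}$ as $M\to\infty$.
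\end{proposition}

\subsection*{Problem statement}
For fixed $f$ and $M\to\infty$, we ask for the limit of $\fk$ when $k$ varies with $M$, and for the growth of the \emph{exact order}
\[k_f(M):=\inf\{k\ge k_0:\ \fk=f_{*,M}\},\qquad \inf\emptyset=\infty.\]

\subsection*{Main results}
A finite or infinite sequence $F=(F_j)$ of entire functions on $\C^n$ has \emph{type} $t\in[0,\infty)$ if, for some $C$ and $N$,
\begin{equation}\label{type}
|F(\z)|\le C(1+|\z|)^N e^{t\|\operatorname{Im}\z\|},\qquad \z\in\C^n.
\end{equation}
We do not require $t$ to be minimal. A \emph{representation of type $t$} of a function $p$ is an identity $p=\sum_jF_j^2$ on $\R^n$, where $F$ has type $t$ and is real on $\R^n$. By Montel's theorem the series then converges locally uniformly on $\C^n$. Let $\Sigma_t$ be the convex cone of polynomials that have such a representation, and define
\[\fe(t):=\sup\{\lambda:\ f-\lambda\in\Sigma_t\}\in[-\infty,f_*].\]
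This function is nondecreasing. Liouville's theorem gives $\Sigma_0=\Sigma$, so $\fe(0)=\fs$. Limits and continuity below refer to the extended real line.

\begin{thm}\label{th1}
Let $f\in\R[\x]$, and let $M\to\infty$ with $k/M^{1/2d}\to t$.
\begin{enumerate}
\item The function $\fe$ is right continuous on $[0,\infty)$. If $t=0$, or if $t\in(0,\infty)$ is a point of continuity of $\fe$, then
\begin{equation}\label{limit}
\fk\longrightarrow\fe(t).
\end{equation}
\item If $f$ is elliptic, then $\fe$ is finite and continuous on $(0,\infty)$ and tends to $f_*$ at infinity. With $\fe(\infty):=f_*$, the limit \eqref{limit} holds for every $t\in[0,\infty]$.
\end{enumerate}
\end{thm}

Exactness is a finer question, because $f-f_*$ has zeros. For a nonnegative polynomial $p$, put
\[J(p):=\{h\in\R[\x]:\ bp-h^2\in\Sigma\text{ for some }b\in\R[\x]\}.\]
This is an ideal, since $(h+h')^2+(h-h')^2=2h^2+2h'^2$, and it contains $p$. An entire function is \emph{locally in} a polynomial ideal if its germ at each point of $\C^n$ is a combination of elements of the ideal with holomorphic coefficients. We use the same term for modules. A representation $p=\sum F_j^2$ is \emph{admissible} if each $F_j$ is locally in $J(p)$.

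\begin{thm}\label{th2}
Suppose that the set $Z$ of global minimizers of $f$ is nonempty and compact. Let $p=f-f_*$, and let $t_f\in[0,\infty]$ be the infimum of the types of the admissible representations of $p$. Then
\[\lim_{M\to\infty}\frac{k_f(M)}{M^{1/2d}}=t_f.\]
If $Z$ is finite, every representation of $p$ is admissible, and
\[t_f=\inf\{t:\fe(t)=f_*\}.\]
If $f$ is elliptic, exactly one of the following holds.
\begin{enumerate}
\item[(i)] $p\in\Sigma$, and $k_f(M)=k_0$ for all large $M$.
\item[(ii)] $p\in\Sigma+(p^2)$ but $p\notin\Sigma$, and $k_f(M)\sim t_fM^{1/2d}$ with $0<t_f<\infty$.
\item[(iii)] $p\notin\Sigma+(p^2)$, and $k_f(M)=\infty$ for all large $M$.
\end{enumerate}
Case {\rm(iii)} does not occur if the Hessian of $f$ is positive definite at every point of $Z$.
\end{thm}

Both theorems are proved in \S\ref{proof}. That polynomials on a growing set converge to functions of exponential type is a classical idea of Bernstein; see \cite{ganz}. Growth estimates for polynomials were used to bound the degree of certificates from below by Stengle \cite{stengle}, and sums of squares of functions of exponential type occur in Rudin's work on positive definite functions \cite{rudin}.

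The main difficulty is the way back, from entire functions to certificates. Zhao and Gan \cite[Lemma 3.2]{zg} turn analytic certificates into polynomial ones by truncating Taylor series. That method requires a positive margin, and controls the degree only up to a constant factor. We avoid both losses by using a weighted truncation, which commutes with multiplication by polynomials up to an error that is certifiably exponentially small.

\section{Comparison with other bounds}\label{compare}

\subsection*{Comparison with the bound of Ghasemi, Lasserre and Marshall}
The case $t=0$ of Theorem \ref{th1} is the semidefinite counterpart of Proposition \ref{old}:
\[\fk\to\fs\qquad\text{whenever } k=o(M^{1/2d}).\]
For fixed $k$ this is a routine compactness statement, related to the non-existence of degree bounds \cite{sch05}, and we claim no novelty for that case. The range $k=o(M^{1/2d})$ is optimal. Indeed, if $f$ is elliptic and $\fs<f_*$, then $\fe(t)>\fs$ for large $t$.

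\subsection*{Comparison with bounds on the exact order}
That the existence of an exact certificate is decided modulo $p^2$, and that nondegenerate minimizers suffice for it, is known from the work of Scheiderer and Marshall; see \cite{sch03,mar09} and \cite[Chapter 9]{marbook}. What is new in Theorem \ref{th2} is the growth of the order. The bound of Kriel and Schweighofer \cite{ks} is not explicit. The explicit bound of Huang \cite[Theorem 1.1]{huang} applies to general constraints, but it requires nondegenerate minimizers, and for $\deg f>2$ it becomes exponential in a power of $R$ when $B_M$ is rescaled to unit size. For elliptic $f$, Theorem \ref{th2} gives at most linear growth in $R$ whenever the order is finite for large $M$, even if the minimizers are degenerate or form a set of positive dimension.

\subsection*{Comparison with convergence rates}
According to \cite{opt}, the error of the hierarchy on a fixed ball or cube is $O(k^{-4})$. If $\deg f=2\ell$, rescaling $B_M$ to unit size produces a polynomial of size $R^{2\ell}$. So even a uniform $O(k^{-4})$ bound guarantees a fixed accuracy only for $k$ of order $R^{\ell/2}$. For elliptic $f$, Theorem \ref{th1} replaces this by order $R$.

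On the cube, \cite[Theorems 2.10, 2.15 and 2.17]{opt} also gives the orders $k^{-6}$ for the Motzkin form and $k^{-4}$ for the Choi--Lam form, up to constant factors. On the ball, Theorem \ref{th1} gives a limit for every form.

\begin{proposition}\label{forms}
Let $f$ be a nonnegative form of degree $2\ell$ that is not a sum of squares, and put $c_f=-\fe(1)$. Then
\[\lim_{k\to\infty}k^{2\ell}\big(f_{*,1}-f^{(k)}_{{\rm sos},1}\big)=c_f\in(0,\infty].\]
The constant $c_f$ is finite if $f$ is positive definite, and also if $n=3$.
\end{proposition}

\begin{proof}
By homogeneity, $f_{*,1}=0$, $\fk=R^{2\ell}f^{(k)}_{{\rm sos},1}$, and $\fe(t)=-c_ft^{-2\ell}$ for $t>0$. So $\fe$ is continuous at $1$, and the limit is \eqref{limit} with $R=k$. If $c_f=0$, right continuity gives $\fs=0$, hence $f\in\Sigma$, which is excluded. If $f$ is positive definite \cite{rez}, or if $n=3$ \cite{sch06}, then $|\x|^{2N}f\in\Sigma$ for large $N$. In these cases $c_f<\infty$ by Proposition \ref{exist}(1) below.
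\end{proof}

\section{Examples}

\begin{exm}
Let $2d=8$ and $f=x^8+y^8+Cm$, where $m=x^4y^2+x^2y^4-3x^2y^2+1$ is the Motzkin polynomial. Polynomials of this kind appear in \cite{ps}. Take $C$ large. Since $f/C\to m\notin\Sigma$ as $C\to\infty$, we have $\fs<0\le f_*$. Comparison with the point $(1,1)$ shows that $m\le2/C$ at every minimizer of $f$, and
\[m=(|xy|-1)^2(2|xy|+1)+x^2y^2(|x|-|y|)^2.\]
So the minimizers are close to $(\pm1,\pm1)$, where the Hessian of $m$ is positive definite. Hence they are nondegenerate, case (ii) holds, and $k_f(M)\sim t_fM^{1/8}$ with $0<t_f<\infty$.
\end{exm}

In the next example, a relative of the Choi--Lam form, the constant can be computed.

\begin{exm}
Let $n=5$, $2d=6$ and
\[f=y_1^2y_3^2+y_2^2y_4^2+x^2y_1^2y_4^2+x^2y_2^2y_3^2-2xy_1y_2y_3y_4.\]
We claim that
\[k_f(M)\sim\tfrac12M^{1/6}.\]
Put $(h_1,h_2,h_3,h_4)=(y_1y_3,\,y_2y_4,\,xy_1y_4,\,xy_2y_3)$. The identity
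\[(1+x^2)f=(h_1-xh_2)^2+h_2^2+x^2h_1^2+(h_3-xh_4)^2+h_4^2+x^2h_3^2\]
shows that $f_{*,M}=0$ and that each $h_i\in J(f)$. The zero set of $f$ is not compact, so we use Propositions \ref{up} and \ref{down}(2) directly. By these, it suffices to show that $f$ has an admissible representation of type $1/2$, and no representation of smaller type.

Let $\mu(x)=(x-\sin x)/x^2$. Then
\[2f=\sum_\pm(1\pm\sin x)(h_1\mp h_2)^2+\sum_\pm(1\pm\mu(x))(h_3\mp h_4)^2,\]
where
\[1\pm\sin x=\Big(\cos\frac x2\pm\sin\frac x2\Big)^2,\qquad 1\pm\mu(x)=\frac12+\int_0^1(1\pm\sin sx)(1-s)\,ds.\]
Parseval's identity in $L^2((1-s)ds)$ turns this integral of squares into a series of squares. This gives an admissible representation of type $1/2$.

Conversely, let $f=\sum F_j^2$ have type $t$. The sequence $F$ vanishes when $y_1=y_2=0$ and when $y_3=y_4=0$. So its expansion in $y_1,\dots,y_4$ starts with $\sum_{i\le2<j}v_{ij}(x)y_iy_j$, and the sequences $v_{ij}$ have type $t$ by Cauchy's estimates. Comparing the terms of degree four in $y_1,\dots,y_4$ gives, for real $x$,
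\[|v_{13}|=|v_{24}|=1,\qquad |v_{14}|=|v_{23}|=|x|,\qquad v_{13}\cdot v_{24}+v_{14}\cdot v_{23}=-x.\]
Thus $\lambda=-v_{13}\cdot v_{24}$ extends to an entire function of exponential type at most $2t$, with $|\lambda(x)|\le1$ and $|\lambda(x)-x|\le x^2$ on $\R$. Bernstein's inequality gives $1=\lambda'(0)\le2t$.
\end{exm}

Ellipticity cannot be weakened to the condition that $f$ tends to infinity.

\begin{exm}
Let $q$ be a nonnegative quartic form in $\x=(x_1,\dots,x_4)$ that is not a sum of squares, and let $f=y^4q(\x)+y^2+|\x|^2$. The only minimizer is the origin and it is nondegenerate, so $k_f(M)<\infty$ for every $M$ \cite{sch03,mar09}. Suppose that $f-\lambda\in\Sigma_t$. Then
\[\rho^{-4}\big(f(\x/\rho,\rho^2)-\lambda\big)\in\Sigma_{t/\rho},\]
and this polynomial tends to $q+1$ as $\rho\to\infty$. Lemma \ref{closed} gives $q+1\in\Sigma$, so $q\in\Sigma$, a contradiction. Hence $\fe\equiv-\infty$ and $k_f(M)/M^{1/2d}\to\infty$.
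\end{exm}

\begin{rem}
We have no general method for computing $t_f$. We also do not know whether admissibility is automatic when $Z$ is compact but infinite.
\end{rem}

\section{Proof of Theorems \ref{th1} and \ref{th2}}\label{proof}

\subsection*{Preliminaries}
For a column $h=(h_1,\dots,h_r)^T$, an $r\times r$ matrix $E$ and a scalar $\epsilon$,
\begin{equation}\label{polar}
r\epsilon\,h^Th-h^TEh=\frac14\sum_{i,j}\Big[(\epsilon-E_{ij})(h_i+h_j)^2+(\epsilon+E_{ij})(h_i-h_j)^2\Big].
\end{equation}

\begin{lemma}\label{ideal}
Let $p$ be a nonnegative polynomial with real zero set $Z$.
\begin{enumerate}
\item There are $b\in\R[\x]$ and a column $h$ of generators of $J(p)$ with $bp=h^Th$.
\item Suppose that $Z\subset\{\|\x\|<R\}$ and $p=\sum a_j^2+g_R\sum b_j^2$, with finitely many $a_j,b_j\in\R[\x]$. Then $p\in\Sigma+(p^2)$, and all $a_j,b_j$ lie in $J(p)$.
\item Suppose that $Z$ is finite. Then every representation of $p$ is admissible. If moreover the Hessian of $p$ is positive definite on $Z$, then $p\in\Sigma+(p^2)$.
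\end{enumerate}
\end{lemma}

\begin{proof}
(1) Add the defining relations of a finite set of generators. The other polynomials that are squared in the resulting identity also lie in $J(p)$; append them to the generators.

(2) Let $T=\Sigma+(p^2)$, the preordering generated by $\pm p^2$. Since $Z$ is compact, Schm\"udgen's theorem \cite{schm} says that $T$ contains every polynomial that is positive on $Z$. So $g_R-c\in T$ for some $c>0$. Hence $p-\sum a_j^2-c\sum b_j^2\in T$, which gives both claims.

(3) By the real Nullstellensatz, the radical of the ideal $T\cap-T$ is the vanishing ideal $I$ of $Z$. So $I^N\subset T$ for some $N$. Also $I^N\subset J(p)$, since $-a^2\in T$ for $a\in I^N$.

Let $p=\sum F_j^2$ be a representation. Using one fixed linear interpolation operator, choose real polynomials $q_j$ of bounded degree with the same derivatives of order less than $N$ as $F_j$ at each point of $Z$. By Cauchy's estimates, $\sum q_j^2$ converges coefficientwise. Its sum is congruent to $p$ modulo $I^N$, and the sum with any one term omitted lies in $\Sigma$. Thus $p-q_j^2\in T$, so $q_j\in J(p)$ and $p\in T$. As $F_j-q_j$ is locally in $I^N$, the representation is admissible.

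The proof that $p\in T$ used the $F_j$ only near $Z$. If the Hessian is positive definite on $Z$, the analytic Morse lemma provides such functions.
\end{proof}

Let $K=\{\xi\in\R^n:\sum|\xi_i|^{d'}\le1\}$, where $d'=2d/(2d-1)$, be the unit ball of the norm dual to $\|\cdot\|$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{hor1}, the entire functions of type $t$ are the Fourier--Laplace transforms of the distributions supported in $tK$.

We use two standard facts about the ring of holomorphic germs at a point. It is faithfully flat over the local ring of $\C[\z]$ at that point \cite{serre}. Its ideals are closed under uniform convergence on a neighbourhood of the point \cite[\S6.3]{hor2}. We also need the following form of the Ehrenpreis--Malgrange division theorem, which is valid for any norm in \eqref{type}.

\begin{lemma}\label{division}
Let $S$ be a matrix over $\C[\z]$. Let $U_1,U_2,\dots$ be entire vector functions, each locally in the module generated by the columns of $S$. If the sequence $(U_j)$ has type $t$, then $U_j=SV_j$ for a sequence $(V_j)$ of type $t$.
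\end{lemma}

\begin{proof}
By Cartan's Theorem B, the equation $U_j=SV_j$ has an entire solution. The weight $\phi=2t\|\operatorname{Im}\z\|+N_0\log(1+|\z|^2)$ is plurisubharmonic and Lipschitz. For such a weight, \cite[Theorem 7.6.11]{hor2} states that the solution can be chosen with
\[\int_{\C^n}|V_j|^2e^{-\phi}(1+|\z|^2)^{-N}\le C\int_{\C^n}|U_j|^2e^{-\phi},\]
where $C$ and $N$ do not depend on $U_j$. For large $N_0$ the right side is summable over $j$. The sub-mean value inequality on balls of radius one then gives \eqref{type} for $(V_j)$.
\end{proof}

\subsection*{From certificates to entire functions}

\begin{lemma}\label{growth}
Let $m,\ell\ge0$ be integers. Let $P$ be a vector of polynomials of degree at most $m$, with $|P(\x)|\le(1+\|\x\|)^\ell$ for $\|\x\|\le R$. Then, for $\x,\y\in\R^n$ with $\|\x\|<R$,
\[|P(\x+\ii\y)|\le3^\ell(1+\|\x\|+\|\y\|)^\ell\exp\Big(\frac{m\|\y\|}{R-\|\x\|}\Big).\]
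\end{lemma}

\begin{proof}
We may assume $b:=\|\y\|>0$. Put $a=1+\|\x\|+b$, $L=R-\|\x\|$ and $q(\zeta)=P(\x+\zeta\y/b)$. Then $|q(\zeta)|\le(2a^2+2\zeta^2)^{\ell/2}$ on $[-L,L]$. Write $a=L\sinh\alpha$ and $b=L\sinh\beta$, and set
\[\zeta(\omega)=\tfrac L2(\omega+\omega^{-1}),\qquad W(\omega)=\tfrac L2(e^\alpha+e^{-\alpha}\omega^2).\]
The polynomial $W$ has no zero in the closed unit disc. On the unit circle, $\zeta(\omega)\in[-L,L]$ and $|W(\omega)|^2=a^2+\zeta(\omega)^2$. By the maximum principle, the holomorphic map $\omega^mq(\zeta(\omega))/W(\omega)^\ell$ is bounded by $2^{\ell/2}$ on the disc. At $\omega=-\ii e^{-\beta}$ we have $\zeta(\omega)=\ii b$ and
\[0<W(\omega)=a+\tfrac L2e^{-\alpha}(1-e^{-2\beta})\le a+L\beta\le2a.\]
So $|q(\ii b)|\le(2\sqrt2\,a)^\ell e^{m\beta}$, and $\beta\le b/L$.
\end{proof}

\begin{proposition}\label{up}
Let $p_\nu\in Q_{m_\nu}(R_\nu)$ have bounded degree. Suppose that $p_\nu\to p$, $R_\nu\to\infty$ and $m_\nu/R_\nu\to t<\infty$. Then $p\in\Sigma_t$. If all $p_\nu$ equal $p$, and $p$ has compact real zero set, then $p$ has an admissible representation of type $t$.
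\end{proposition}

\begin{proof}
Write $p_\nu=\sum a_j^2+g_{R_\nu}\sum b_j^2$, and let $P_\nu$ be the vector with entries $a_j$ and $g_{R_\nu}b_j$. Its degree is at most $m_\nu+d$. On the ball of radius $R_\nu$ we have $0\le g_{R_\nu}\le1$, so
\begin{equation}\label{sandwich}
g_{R_\nu}p_\nu\le|P_\nu|^2\le p_\nu.
\end{equation}
By Lemma \ref{growth}, the $P_\nu$ are uniformly bounded on each compact subset of $\C^n$, and $\limsup_\nu|P_\nu(\z)|$ satisfies a bound of the form \eqref{type}.

Enumerate the exponents as $\alpha_1,\alpha_2,\dots$, and write $P_\nu=\sum_lv_{\nu,l}\x^{\alpha_l}$. Pad the vectors with zeros. After an orthogonal transformation of the entries of $P_\nu$, given by the Gram--Schmidt process, only the first $l$ coordinates of $v_{\nu,l}$ can be nonzero. Cauchy's estimates give $|v_{\nu,l}|\le C_\rho\rho^{-|\alpha_l|}$ for every $\rho>0$, where $|\alpha_l|$ is the total degree. Pass to a diagonal subsequence along which every $v_{\nu,l}$ converges. By dominated convergence, $P_\nu$ then converges in $\ell^2$ norm, locally uniformly on $\C^n$, to a sequence $F$ of entire functions. This sequence is real on $\R^n$ and has type $t$, and $\sum F_j^2=p$ by \eqref{sandwich}.

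Under the additional hypotheses, Lemma \ref{ideal}(2) shows that the entries of $P_\nu$ lie in $J(p)$ for large $\nu$. Their limits $F_j$ are therefore locally in $J(p)$.
\end{proof}

\subsection*{From entire functions to certificates}
Real parts and conjugates of polynomials are taken coefficientwise. Put
\[D_m(R):=\{a\in\C[\x]:\ 1+\operatorname{Re}(\omega a)\in Q_m(R)\text{ for all }\omega\in\C,\ |\omega|\le1\}.\]
This is a closed, convex and balanced subset of a finite dimensional space. It consists of the polynomials that are certifiably bounded by $1$ on the ball.

\begin{lemma}\label{ridge}\
\begin{enumerate}
\item $x_iD_m(R)\subset R\,D_{m+d}(R)$ for each $i$.
\item Let $q_1,q_2\in\C[s]$ have degree at most $m$ and modulus at most $1$ on $[-R,R]$. Then $q_1(\xi\cdot\x)\,q_2(\eta\cdot\x)\in D_{m+2d}(R)$ for all $\xi,\eta\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling we may take $R=1$. For $\xi\in K$,
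\[1-\xi\cdot\x=\sum_i\Big(\frac{x_i^{2d}}{2d}-\xi_ix_i+\frac{|\xi_i|^{d'}}{d'}\Big)+\frac{g_1}{2d}+\frac{1-\sum|\xi_i|^{d'}}{d'}.\]
Each term in the first sum is a univariate polynomial, nonnegative by Young's inequality, and hence a sum of squares. So $1\pm\xi\cdot\x\in Q_d(1)$.

Part (1) now follows from
\[2+2x_ia=(1+x_i)(1+a)+(1-x_i)(1-a),\]
applied to real parts.

For (2), put $a_1=q_1(\xi\cdot\x)$ and $a_2=q_2(\eta\cdot\x)$. By the Markov--Luk\'acs theorem, $1-q_j\bar q_j=\sigma_0+(1-s^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degree at most $2m$. Since $1-(\xi\cdot\x)^2$ and $1-(\eta\cdot\x)^2$ lie in $Q_{2d}(1)$, we get $1-a_j\bar a_j\in Q_{m+2d}(1)$. Finally,
\[2+2\operatorname{Re}(a_1a_2)=(1-a_1\bar a_1)+(1-a_2\bar a_2)+(a_1+\bar a_2)(\bar a_1+a_2),\]
and the factor $\omega$ can be absorbed into $q_1$.
\end{proof}

\begin{proposition}\label{down}
Let $p=\sum F_j^2$ be a representation of type $t$ of a polynomial, and let $t'>t$.
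\begin{enumerate}
\item Let $h$ be a column of real polynomials such that each $F_j$ is locally in the ideal $(h)$; the choice $h=1$ is always allowed. Then there is $c>0$ such that $p+e^{-cR}h^Th\in Q_{t'R}(R)$ for all large $R$.
\item If the representation is admissible, then $p\in Q_{t'R}(R)$ for all large $R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $t<t_1<t_2<t'$. Call a family of polynomials $(a_R)$ \emph{negligible} if there are $c,C>0$ such that $e^{cR}a_R\in D_{t_2R+C}(R)$ for all large $R$. By convexity and Lemma \ref{ridge}(1), the negligible families form a $\C[\x]$-module. We write $\approx$ for equality modulo this module.

\emph{Step 1: approximation of the exponential.} Expand
\[e^{\ii t_1R\cos\theta}=\sum_{j\ge0}\gamma_j\cos j\theta.\]
Shifting the contour in the integral for $\gamma_j$ gives $|\gamma_j|\le2e^{t_1R\sinh\beta-j\beta}$ for every $\beta>0$. Choose $\beta$ with $t_1\sinh\beta<t_2\beta$. With $T_j$ the Chebyshev polynomials, put
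\[q_R(s)=\sum_{j\le t_2R}\gamma_jT_j\Big(\frac s{t_1R}\Big)=:\sum_{l\ge0}c_{R,l}\frac{(\ii s)^l}{l!}.\]
The $c_{R,l}$ are real, because $q_R(-s)=\overline{q_R(s)}$ for real $s$, and they vanish for $l>t_2R$. Markov's inequality gives $|T_j^{(\nu)}|\le j^{2\nu}$ on $[-1,1]$. So there is $c>0$ such that each fixed derivative of $q_R(s)-e^{\ii s}$ is $O(e^{-cR})$ on $[-t_1R,t_1R]$. On that interval, each fixed derivative of $q_R$ is therefore $O(1)$, and each fixed derivative of $r_R:=-\ii q_R'-q_R$ is $O(e^{-cR})$.

\emph{Step 2: the weighted truncation.} Let $\mathcal E$ be the $\C[\z,\w]$-module of entire functions on $\C^{2n}$ that have type $t$ for the norm $\|\x\|+\|\y\|$ on $\R^{2n}$. For $G=\sum G_{\alpha\alpha'}\z^\alpha\w^{\alpha'}$ in $\mathcal E$, define the polynomial
\[G^R(\x):=\sum_{\alpha,\alpha'}c_{R,|\alpha|}\,c_{R,|\alpha'|}\,G_{\alpha\alpha'}\,\x^{\alpha+\alpha'}.\]
Note that $1^R=q_R(0)^2\approx1$. We claim that
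\begin{equation}\label{module}
(SG)^R\approx S(\x,\x)\,G^R\qquad\text{for all }S\in\C[\z,\w],\ G\in\mathcal E.
\end{equation}
By linearity, induction and symmetry, it suffices to treat $S=z_1$.

Write $G(\z,\w)=\Lambda(e^{\ii\xi\cdot\z+\ii\eta\cdot\w})$, where $\Lambda$ is a distribution in $(\xi,\eta)$ supported in $tK\times tK$. Comparing homogeneous parts gives $G^R=\Lambda\big(q_R(\xi\cdot\x)q_R(\eta\cdot\x)\big)$. The function $z_1G$ corresponds to the distribution $\psi\mapsto\Lambda(-\ii\,\partial\psi/\partial\xi_1)$. Hence
\[(z_1G)^R-x_1G^R=x_1\Lambda(\Psi_R),\qquad\Psi_R:=r_R(\xi\cdot\x)\,q_R(\eta\cdot\x).\]
The set $\Omega=t_1K\times t_1K$ is a neighbourhood of the support of $\Lambda$. So there are $C_0$ and $N$ such that
\begin{equation}\label{order}
|\Lambda(\psi)|\le C_0\max_{|\kappa|\le N}\sup_\Omega|\partial^\kappa\psi|
\end{equation}
for all smooth $\psi$. Each derivative of $\Psi_R$ with respect to $(\xi,\eta)$ is a monomial in $\x$ times $r_R^{(\nu)}(\xi\cdot\x)\,q_R^{(\nu')}(\eta\cdot\x)$. By Step 1 and Lemma \ref{ridge}, there are $c',C>0$ such that, for large $R$, all these derivatives of order at most $N$, at all points of $\Omega$, lie in $D:=e^{-c'R}D_{t_2R+C}(R)$.

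Let $L$ be any linear functional on $\C[\x]$ with $|L|\le1$ on $D$. Then \eqref{order}, with $\psi=L(\Psi_R)$, gives $|L(\Lambda(\Psi_R))|\le C_0$. Since $D$ is closed, convex and balanced, it follows that $\Lambda(\Psi_R)\in C_0D$. This proves \eqref{module}.

\emph{Step 3: a Gram matrix.} By Lemma \ref{division}, $F_j=h^TV_j$ for a sequence $(V_j)$ of type $t$. Replacing $V_j(\z)$ by $\frac12(V_j(\z)+\overline{V_j(\bar\z)})$, we may assume that $V_j$ is real on $\R^n$. The matrix
\[H(\z,\w)=\sum_jV_j(\z)V_j(\w)^T\]
has entries in $\mathcal E$, and $p=h^TH(\z,\z)h$. Thus $p$ is locally in $(h)^2$. By faithful flatness, $p=h^TAh$ for a polynomial matrix $A$.

By flatness, $H(\z,\z)-A(\z)$ is locally in the module of polynomial matrices $S(\z)$ with $h^TSh=0$. The entries of $H(\z,\w)-H(\z,\z)$ are locally in the ideal generated by the $z_i-w_i$. So $H(\z,\w)-A(\z)$ is locally in the module of polynomial matrices $S(\z,\w)$ that satisfy $h(\x)^TS(\x,\x)h(\x)=0$. Let $S_1,\dots,S_s$ generate this module. Lemma \ref{division}, applied on $\C^{2n}$, gives
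\[H(\z,\w)=A(\z)+\sum_lS_l(\z,\w)\,G_l(\z,\w),\qquad G_l\in\mathcal E.\]

\emph{Step 4: proof of} (1). By \eqref{module}, $H^R\approx A+\sum_lS_l(\x,\x)G_l^R$ entrywise. Therefore
\[h^TH^Rh=p+h^TE_Rh,\]
where the matrix $E_R$ has negligible entries. Let $V_j^R$ be obtained from $V_j$ by multiplying its homogeneous part of degree $l$ by $c_{R,l}$, for each $l$. Then $h^TH^Rh=\sum_j(h^TV_j^R)^2$, with coefficientwise convergence. So $h^TH^Rh$ lies in $\Sigma$ and has degree at most $2t_2R+O(1)$.

Taking real parts, we may assume that $E_R$ is real. For some $c>0$ and $\epsilon=e^{-cR}$, the polynomials $\epsilon\pm(E_R)_{ij}$ lie in $Q_{t_2R+O(1)}(R)$. Adding \eqref{polar}, we obtain
\begin{equation}\label{almost}
p+r\epsilon\,h^Th\in Q_{t_2R+O(1)}(R),
\end{equation}
where $r$ is the length of $h$. This proves (1), with a smaller $c$.

\emph{Step 5: proof of} (2). Take $h$ and $b$ as in Lemma \ref{ideal}(1), and put $\delta=r\epsilon$. Since $bp=h^Th$,
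\[p=(1-2\delta b)(p+\delta h^Th)+\delta(1+2\delta b)h^Th.\]
By Lemma \ref{ridge}(1), $\x^\alpha\in R^{|\alpha|}D_{d|\alpha|}(R)$. As $\delta$ is exponentially small and $b$ is fixed, $1\pm2\delta b\in Q_{O(1)}(R)$ for large $R$. Now \eqref{almost} gives $p\in Q_{t_2R+O(1)}(R)$, which is contained in $Q_{t'R}(R)$ for large $R$.
\end{proof}

\begin{lemma}\label{closed}
If $p_\nu\in\Sigma_{t_\nu}$ have bounded degree, $p_\nu\to p$ and $t_\nu\to t<\infty$, then $p\in\Sigma_t$.
\end{lemma}

\begin{proof}
By Proposition \ref{down}(1) with $h=1$, there are $R_\nu\ge\nu$ such that $p_\nu+1/\nu\in Q_{(t_\nu+1/\nu)R_\nu}(R_\nu)$. Apply Proposition \ref{up}.
\end{proof}

\subsection*{Existence of representations}

\begin{proposition}\label{exist}
Let $p\in\R[\x]$.
\begin{enumerate}
\item If $bp\in\Sigma$ for some elliptic $b$, then for every $t>0$ there is a constant $C$ with $p+C\in\Sigma_t$.
\item If $p$ is nonnegative and elliptic, and $p\in\Sigma+(p^2)$, then $p$ has an admissible representation of some finite type.
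\end{enumerate}
\end{proposition}

\begin{proof}
We begin with two constructions. First, let $E$ be a real Schwartz function of type $2t$. By Fourier inversion, $E(\x)=\int\cos(\xi\cdot\x+\theta(\xi))\rho(\xi)\,d\xi$, where $\rho=(2\pi)^{-n}|\hat E|$ is supported in $2tK$. Put $[E]=\int\rho$. Then
\[[E]+E(\x)=\int2\cos^2\Big(\frac{\xi\cdot\x+\theta(\xi)}2\Big)\rho(\xi)\,d\xi.\]
Expanding the cosine in a real orthonormal basis of $L^2(\rho\,d\xi)$, we see that
\begin{equation}\label{wiener}
[E]+E\ \text{ has a representation of type }t.
\end{equation}
Note that $[E]\to0$ when $E\to0$ in the Schwartz space.

Second, let $b$ be elliptic, and let $a$ be a smooth real function equal to $b^{-1/2}$ outside a compact set. Then $|\partial^\alpha a(\x)|\le C_\alpha(1+|\x|)^{-|\alpha|}$ for all $\alpha$. Choose a real Schwartz function $\varphi$ whose Fourier transform is supported in $K$ and equals $1$ near $0$. Put
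\[u_t(\x)=\int a(\x-\y/t)\varphi(\y)\,d\y,\qquad\psi_t=1-bu_t^2.\]
These functions have types $t$ and $2t$. The integral of $\varphi$ is $1$, and its higher moments vanish. So Taylor's formula gives, for all $\alpha$ and all $N\ge1$,
\[|\partial^\alpha(u_t-a)(\x)|\le\frac{C_{\alpha,N}}{(1+|\x|)^N}\int|\y/t|^N(1+|\y/t|)^N|\varphi(\y)|\,d\y.\]
Hence $\psi_t=(1-ba^2)+b(a-u_t)(a+u_t)$ is a Schwartz function. If $b>0$ and $a=b^{-1/2}$ everywhere, then $\psi_t\to0$ in the Schwartz space as $t\to\infty$.

(1) We have $p+C=u_t^2\,bp+(C+\psi_tp)$. Take $C=[\psi_tp]$ and use \eqref{wiener}.

(2) Take $b_0$ and generators $h$ of $J(p)$ with $b_0p=h^Th$, and take $v\in\R[\x]$ with $(1+vp)p\in\Sigma$. The polynomials squared in the latter relation lie in $J(p)$, as does $p$. So $p\in J(p)^2$. Both $b_0$ and $1+vp$ are nonnegative, because $p>0$ on a dense set. Thus, for large $N$,
\[b=b_0+(1+vp)+(1+|\x|^2)^Np\]
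is elliptic and everywhere positive, and $bp-h^Th\in\Sigma$. After appending further elements of $J(p)$ to $h$, we have $bp=h^Th$, and $p=h^TAh$ for a real polynomial matrix $A$. Let $r$ be the length of $h$.

Take $a=b^{-1/2}$, and write $u=u_t$, $\psi=\psi_t$ and $\chi=1-b\psi^2$. Multiply the identity $1=\chi(1-\psi^3)+b\psi^2+\chi\psi^3$ by $p$, and use $1-\psi=bu^2$. This gives
\[p=\chi\,(1+\psi+\psi^2)\,u^2\,h^Th+\psi^2\big(h^Th-h^TEh\big),\qquad E:=-\chi\psi A.\]
As $t\to\infty$, the function $b\psi^2$ and the entries of $E$ tend to $0$ in the Schwartz space. Fix $t$ large. By \eqref{wiener}, $\chi$ and all the functions $1/r\pm E_{ij}$ have representations of finite type. So does $1+\psi+\psi^2=(\psi+\frac12)^2+\frac34$. Apply \eqref{polar} with $\epsilon=1/r$ and multiply out. We obtain a representation of $p$ of finite type in which each squared function is an entire multiple of some $h_i$ or $h_i\pm h_j$. It is therefore admissible.
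\end{proof}

\subsection*{Proof of Theorem \ref{th1}}
(1) Right continuity follows from Lemma \ref{closed}. If $\lambda<\limsup\fk$, then $f-\lambda\in Q_{k+d}(R)$ along a subsequence, so $f-\lambda\in\Sigma_t$ by Proposition \ref{up}. Hence
\[\limsup\fk\le\fe(t).\]
If $t=0$ we are done, since $\fk\ge\fs$ for $k\ge k_0$. If $s<t$ and $f-\lambda\in\Sigma_s$, then Proposition \ref{down}(1) with $h=1$ gives $\fk\ge\lambda-e^{-cR}$ for large $R$. Hence
\begin{equation}\label{liminf}
\liminf\fk\ge\sup_{s<t}\fe(s),
\end{equation}
and this is also valid for $t=\infty$. At a point of continuity the two bounds agree.

(2) Let $f$ be elliptic. For $\lambda<f_*$, the polynomial $p=f-\lambda$ has no real zero, so $\Sigma+(p^2)=\R[\x]$ by the real Nullstellensatz. By Proposition \ref{exist}(2), $p\in\Sigma_s$ for some $s$. Thus $\fe(s)\to f_*$ as $s\to\infty$. Since $\fk\le f_{*,M}=f_*$ for large $M$, the case $t=\infty$ follows from \eqref{liminf}.

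It remains to prove finiteness and left continuity at $t\in(0,\infty)$. Let $\mathcal P$ be the space of polynomials of degree at most $\deg f$. Choose a simplex in $\mathcal P$ with elliptic vertices and with $f$ in its interior. Apply Proposition \ref{exist}(1) to each vertex $p$, taking $b=p$. This gives a constant $C$ such that $f+C$ is an interior point of $\Sigma_{t/2}\cap\mathcal P$. In particular, $\fe(t)$ is finite.

Now let $p=f-\lambda\in\Sigma_t$ and $0<\epsilon<1$. For $\theta<1$ close enough to $1$, the expression in square brackets in
\[(1-\epsilon)p+\epsilon(f+C)=(1-\epsilon)p(\theta\x)+\big[\epsilon(f+C)+(1-\epsilon)(p(\x)-p(\theta\x))\big]\]
lies in $\Sigma_{t/2}\subset\Sigma_{\theta t}$. Also $p(\theta\x)\in\Sigma_{\theta t}$. So $\fe(\theta t)\ge(1-\epsilon)\lambda-\epsilon C$. Letting $\epsilon\to0$ and $\lambda\to\fe(t)$ proves left continuity. \qed

\subsection*{Proof of Theorem \ref{th2}}
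Take $M$ so large that $Z\subset\{\|\x\|<R\}$. Since $Q_{k+d}(R)$ is closed, $k_f(M)$ is the least $k\ge k_0$ with $p\in Q_{k+d}(R)$. Proposition \ref{down}(2) gives $\limsup k_f(M)/R\le t_f$. If $t=\liminf k_f(M)/R$ is finite, Proposition \ref{up} gives an admissible representation of type $t$, so $t_f\le t$. Hence the limit exists and equals $t_f$. This also shows that the infimum defining $t_f$ is attained when it is finite. In particular, $t_f=0$ implies $p\in\Sigma_0=\Sigma$.

If $Z$ is finite, all representations of $p$ are admissible by Lemma \ref{ideal}(3). By Lemma \ref{closed}, $p\in\Sigma_t$ if and only if $\fe(t)=f_*$. This gives the second formula for $t_f$.

Finally, let $f$ be elliptic. If $p\in\Sigma$, then $p\in Q_{k_0+d}(R)$, which is case (i). If $p\in\Sigma+(p^2)$ and $p\notin\Sigma$, then $t_f<\infty$ by Proposition \ref{exist}(2), and $t_f>0$ as just shown. This is case (ii). If $p\notin\Sigma+(p^2)$, then $k_f(M)=\infty$ by Lemma \ref{ideal}(2), which is case (iii). If the Hessian is positive definite on $Z$, then $Z$ is finite, and Lemma \ref{ideal}(3) excludes case (iii). \qed

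\end{document}
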